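\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\indicator{\mathbf{1}}
\def\mc{\mathcal}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\begin{document}

\title{Nonstationary Stochastic Multiarmed Bandits:\\ A Short Proof of Minimax Regret for MOSS Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the nonstationary stochastic Multi-Armed Bandit (MAB) problem with $K$ arms, horizon $T$ and variation budget $V_T$. Wei and Srivastava showed that the sliding-window and resetting versions of MOSS have worst-case regret of the optimal order $(KV_T)^{1/3}T^{2/3}$. We give one short proof for both policies, with the same assumptions and tuning and with explicit constants. The proof inspects the index of each arm at a single time in each epoch. Overestimation is then controlled by Doob's $L^2$ inequality, and underestimation by Markov's inequality. No peeling, gap threshold or critical sample size is needed. The same reduction also recovers the guarantees of the robust policies for heavy-tailed rewards.
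\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent that learns in a changing environment must decide both how much to explore and how long to trust what it has seen. The nonstationary stochastic MAB problem of Besbes, Gur and Zeevi~\cite{BGZ} models these decisions by letting the mean rewards drift within a budget $V_T$. The worst-case regret in this problem is $\Omega((KV_T)^{1/3}T^{2/3})$, and restarting Exp3 attains this rate up to a logarithmic factor~\cite{BGZ}.

Wei and Srivastava~\cite{WS} removed that factor with Upper Confidence Bound (UCB) policies. They combined the MOSS index~\cite{MOSS} with the sliding window of~\cite{GM} (SW-MOSS) and with periodic resetting (R-MOSS). Their analysis of SW-MOSS first derives a tail bound by peeling. It then fixes a threshold on the gaps, assigns a critical sample size to each arm above the threshold, sums tail probabilities beyond that size, and maximizes the result over the gap. R-MOSS is handled separately, by a sketched adaptation of~\cite{MOSS}.

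We know of no simpler analysis of SW-MOSS. For stationary rewards, the analysis of MOSS has been streamlined in~\cite{Pareto}, \cite[Ch.~9]{LS} and~\cite{GHMS}. These proofs still use peeling for the best arm, and a sum of exponential tail bounds over sample sizes for the other arms. The proof below needs neither.

Several of its ingredients are known. Comparing the shortfall of the best arm's index with half the gap follows~\cite{Pareto,LS}, and bounding that shortfall in expectation at each time follows~\cite{MG,GHMS}. Looking at the last selection of an arm is a textbook device in high-probability analyses~\cite[Ch.~1]{Slivkins}. Zhang~\cite{Zhang} recently used it under a variation budget, for an elimination procedure whose bound has logarithmic factors. Our observation is that for MOSS this device needs no confidence event. After multiplication by the sample size, the bonus is uniformly bounded and the estimation error is an increment of a martingale, so a second moment suffices. The contributions of this work are:
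\begin{itemize}
\item We reduce the regret of any index policy with a window to two error terms, by a deterministic argument.
\item We bound each term in a few lines. This proves the main result of~\cite{WS}, the order optimality of SW-MOSS and R-MOSS (Theorems~5 and~3 there).
\item We apply the same reduction to the heavy-tailed policies (Theorems~11 and~7 in~\cite{WS}), under a weaker condition on their parameters.
\end{itemize}
The bound for discounted UCB in~\cite{WS}, which carries an extra logarithmic factor, is not revisited here.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} recalls the policies and two textbook inequalities. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:heavy} gives the extension to heavy tails, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

At each time $t\in\mc T:=\{1,\dots,T\}$, an agent uses its past observations to select an arm $\varphi_t\in\mc K:=\{1,\dots,K\}$, and it receives $X_t:=X_t^{\varphi_t}$. The reward $X_t^k$ has mean $\mu_t^k$ and is independent of
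\[
\mc H_{t-1}:=\sigma(\varphi_1,X_1,\dots,\varphi_{t-1},X_{t-1},\varphi_t).
\]
Martingales and stopping times refer to this filtration. The reward distributions, called the \emph{environment}, are fixed in advance and obey the \emph{variation budget}
\[
\sum_{t=1}^{T-1}\max_{k\in\mc K}|\mu_{t+1}^k-\mu_t^k|\le V_T .
\]
With $\mu_t^*:=\max_k\mu_t^k$, the \emph{regret} is
\[
R_T:=\expt\bigg[\sum_{t=1}^T(\mu_t^*-\mu_t^{\varphi_t})\bigg].
\]
We seek bounds that hold uniformly over the environments in one of the two classes considered in~\cite{WS}.

\begin{assumption}[Sub-Gaussian reward]\label{ass:sg}
All means lie in an interval of length $b$, and $\expt[e^{\lambda(X_t^k-\mu_t^k)}]\le e^{\lambda^2/8}$ for all $k$, $t$ and $\lambda\in\mathbb R$.
\end{assumption}

\begin{assumption}[Heavy-tailed reward]\label{ass:ht}
$\expt[(X_t^k)^2]\le1$ for all $k$ and $t$.
\end{assumption}

Under Assumption~\ref{ass:sg}, expansion at $\lambda=0$ shows that every variance is at most $1/4$. Under Assumption~\ref{ass:ht}, the means lie in an interval of length $b:=2$.

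\section{Preliminaries}\label{sec:prelim}

\subsection{Index Policies with a Window}

Fix an integer $\tau\ge1$, and put $m:=\tau/K$ and $N:=\lceil T/\tau\rceil$. Note that $K\sqrt m=\tau/\sqrt m=\sqrt{K\tau}$. Divide $\mc T$ into consecutive epochs $\mc T_1,\dots,\mc T_N$ of length $\tau$, the last possibly shorter. Let $\mc T_0:=\emptyset$ and $\mc J_i:=\mc T_{i-1}\cup\mc T_i$.

At time $t\in\mc T_i$, a resetting policy uses the window $\mc W_t=\{s\in\mc T_i: s<t\}$, and a sliding-window policy uses $\mc W_t=\{s\in\mc T: t-\tau\le s<t\}$. In both cases $\mc W_t$ is a deterministic interval with
\begin{equation}\label{eq:window}
\{s\in\mc T_i: s<t\}\subseteq\mc W_t\subseteq\{s\in\mc J_i: s<t\},
\end{equation}
and we use nothing else about it.

Let $n_k(t)$ be the number of selections of arm $k$ in $\mc W_t$. An \emph{index policy} selects an arm with the largest index $g_t^k$, breaking ties arbitrarily. The index is finite if $n_k(t)\ge1$ and is $+\infty$ otherwise. For $\tau\ge K$, this convention includes the usual initial selection of every arm.

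For $n=n_k(t)\ge1$, the MOSS index is
\begin{equation}\label{eq:index}
\begin{aligned}
g_t^k&=\frac1n\sum_{s\in\mc W_t}\indicator\{\varphi_s=k\}X_s+c_n,\\
c_n&:=\sqrt{\eta\max(\ln(m/n),0)/n}.
\end{aligned}
\end{equation}
SW-MOSS uses the sliding window and any $\eta>1/2$. R-MOSS uses the resetting window and $\eta=1$.

\subsection{Maximal Inequalities}

We use two standard results; see, e.g.,~\cite[Ch.~4]{Durrett}. The second is needed only for heavy tails.

\begin{fact}[Doob]\label{fact:doob}
A square-integrable martingale $(Y_t)_{t\le T}$ satisfies $\expt[\max_t Y_t^2]\le4\,\expt[Y_T^2]$.
\end{fact}

\begin{fact}[Ville]\label{fact:ville}
A nonnegative supermartingale $(L_t)$ started at $1$ satisfies $\prob(\max_tL_t\ge x)\le1/x$ for all $x>0$.
\end{fact}

\section{MOSS Policies for Sub-Gaussian Nonstationary Stochastic MAB Problems}\label{sec:main}

Let $M_t^k$ be the average of $\mu_s^k$ over the selections of arm $k$ in $\mc W_t$. With $x^+:=\max(x,0)$, we measure underestimation and overestimation by
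\[
U_t^k:=(M_t^k-g_t^k)^+,\qquad H_t^k:=n_k(t)\,(g_t^k-M_t^k)^+,
\]
and set both to zero if $n_k(t)=0$. Note the factor $n_k(t)$ in $H_t^k$. The variation within $\mc J_i$ is
\[
w_i:=\sum_{s:\;s,s+1\in\mc J_i}\max_k|\mu_{s+1}^k-\mu_s^k|,
\]
so that $\sum_iw_i\le2V_T$.

\subsection{Regret within an Epoch}

\begin{lemma}\label{lem:path}
For each epoch $\mc T_i$ there is an arm $\kappa$, depending only on the environment, such that every run of an index policy satisfies
\begin{multline*}
\sum_{t\in\mc T_i}(\mu_t^*-\mu_t^{\varphi_t})\le 2\tau w_i+Kb\\
+2\sum_{t\in\mc T_i}U_t^\kappa+2\sum_{k\in\mc K}\max_{t\in\mc T_i}H_t^k .
\end{multline*}
\end{lemma}

\begin{proof}
Let $u^k:=\max_{s\in\mc J_i}\mu_s^k$, let $\kappa$ maximize $u^k$, and put $\Delta_k:=u^\kappa-u^k-w_i\le b$. Throughout $\mc J_i$ we have $\mu_s^k\in[u^k-w_i,u^k]$. Hence $\mu_t^*-\mu_t^{\varphi_t}\le\Delta_{\varphi_t}+2w_i$, and it remains to bound $\sum_{t\in\mc T_i}\Delta_{\varphi_t}$.

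The times with $\Delta_{\varphi_t}\le2U_t^\kappa$ contribute at most $2\sum_{t\in\mc T_i}U_t^\kappa$. Suppose that arm $k$ is selected at $L$ of the other times in $\mc T_i$. If $L\le1$, these contribute at most $b$. Otherwise let $t$ be the last of them. By~\eqref{eq:window}, $n_k(t)\ge L-1\ge1$. Thus $g_t^\kappa\le g_t^k<\infty$, and
\[
\Delta_k\le M_t^\kappa-M_t^k\le U_t^\kappa+\frac{H_t^k}{n_k(t)}
\le\frac{\Delta_k}{2}+\frac{H_t^k}{L-1},
\]
where the first inequality uses $\mc W_t\subseteq\mc J_i$. Therefore $L\Delta_k\le b+2H_t^k$. Summing over $k$ proves the lemma.
\end{proof}

\subsection{Estimation Errors of the MOSS Index}

Let $d_s^k:=\indicator\{\varphi_s=k\}(X_s-\mu_s^k)$ and $D_t^k:=\sum_{s\in\mc W_t}d_s^k$. For $n=n_k(t)\ge1$, the index~\eqref{eq:index} satisfies
\begin{equation}\label{eq:error}
g_t^k-M_t^k=D_t^k/n+c_n .
\end{equation}

\begin{lemma}[Overestimation]\label{lem:over}
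Under Assumption~\ref{ass:sg}, for every epoch $\mc T_i$,
\[
\sum_{k\in\mc K}\expt\Big[\max_{t\in\mc T_i}H_t^k\Big]\le\big(2\sqrt2+\sqrt{\eta/e}\,\big)\sqrt{K\tau}.
\]
\end{lemma}

\begin{proof}
Let $N_k$ be the number of selections of arm $k$ in $\mc J_i$. The martingale $Y_t^k:=\sum_{s\in\mc J_i,\,s\le t}d_s^k$, $0\le t\le T$, has $\expt[(Y_T^k)^2]\le\expt[N_k]/4$. For $t\in\mc T_i$, the sum $D_t^k$ is a difference of two of its values. Also $nc_n\le\sqrt{\eta m/e}$, because $\ln x\le x/e$. By~\eqref{eq:error} and Fact~\ref{fact:doob},
\begin{align*}
\expt\Big[\max_{t\in\mc T_i}H_t^k\Big]
&\le2\,\expt\Big[\max_t|Y_t^k|\Big]+\sqrt{\eta m/e}\\
&\le2\sqrt{\expt[N_k]}+\sqrt{\eta m/e}.
\end{align*}
Since $\sum_kN_k\le2\tau$, the Cauchy--Schwarz inequality gives $\sum_k\sqrt{\expt[N_k]}\le\sqrt{2K\tau}$.
\end{proof}

Underestimation is needed only for a fixed arm at a fixed time. We integrate a Chernoff bound over its parameter, in the spirit of the method of mixtures~\cite{RS}.

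\begin{lemma}[Underestimation]\label{lem:under}
Under Assumption~\ref{ass:sg}, if $\eta>1/2$, then for every $k$ and $t$,
\[
\expt[U_t^k]\le\frac{4\eta}{2\eta-1}\,\frac1{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Write $n=n_k(t)$ and $D=D_t^k$. Let $Z:=-D/n$ if $U_t^k>0$, and $Z:=0$ otherwise. By~\eqref{eq:error}, $U_t^k\le Z$. For $y>0$, let $L_y:=\exp(-4yD-2y^2n)$. Conditioning successively on the times in $\mc W_t$, and using Assumption~\ref{ass:sg} with $\lambda=-4y$, gives $\expt[L_y]\le1$.

Define $\theta\in(0,1)$ by $4\theta^2=2-1/\eta$, and consider the event $A_y:=\{(1-\theta)Z\le y\le Z\}$. On $A_y$ we have $Z>0$, hence $Z>c_n$, hence $e^{nZ^2/\eta}\ge m/n$. Moreover, on $A_y$,
\begin{align*}
\ln L_y&=2n\big(Z^2-(Z-y)^2\big)\\
&\ge2(1-\theta^2)nZ^2=nZ^2/\eta+2\theta^2nZ^2 .
\end{align*}
Since $e^x\ge2x$, the random sample size cancels:
\begin{equation}\label{eq:cancel}
L_y\ge\frac mn\cdot4\theta^2nZ^2\ge4\theta^2my^2\quad\text{on }A_y .
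\end{equation}
By Tonelli's theorem and Markov's inequality,
\begin{align*}
\theta\,\expt[Z]&=\int_0^\infty\prob(A_y)\,dy\\
&\le\int_0^\infty\min\Big(1,\frac1{4\theta^2my^2}\Big)dy=\frac1{\theta\sqrt m}.
\end{align*}
Finally, $1/\theta^2=4\eta/(2\eta-1)$.
\end{proof}

\subsection{Worst-Case Regret of SW-MOSS and R-MOSS}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sg} hold, let $\eta>1/2$, and put
$C:=\frac{8\eta}{2\eta-1}+4\sqrt2+2\sqrt{\eta/e}$.
For every $\tau\ge1$ and every environment with variation budget $V_T$, SW-MOSS and R-MOSS satisfy
\begin{equation}\label{eq:general}
R_T\le4\tau V_T+\lceil T/\tau\rceil\big(C\sqrt{K\tau}+Kb\big).
\end{equation}
For $V_T>0$ and $\tau=\lceil K^{1/3}(T/V_T)^{2/3}\rceil$, they satisfy
\begin{equation}\label{eq:tuned}
R_T\le\Big[8+(C+b)\Big(1+\frac\tau T\Big)\Big](KV_T)^{\frac13}T^{\frac23}.
\end{equation}
In particular, the worst-case regret is $\mc O((KV_T)^{1/3}T^{2/3})$, with constant $8+2(C+b)$, whenever $\tau\le T$.
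\end{theorem}

\begin{proof}
Take expectations in Lemma~\ref{lem:path} and apply Lemmas~\ref{lem:over} and~\ref{lem:under}. The regret in $\mc T_i$ is at most $2\tau w_i+Kb+C\sqrt{K\tau}$. Summing over $i$ gives~\eqref{eq:general}.

Let $\tau_0:=K^{1/3}(T/V_T)^{2/3}$ and $\Lambda:=(KV_T)^{1/3}T^{2/3}$, so that $\Lambda=\tau_0V_T=T\sqrt{K/\tau_0}$. If $\tau_0<K$, then $R_T\le bT\le b\Lambda$. Otherwise $\tau V_T\le2\Lambda$, $K\le\sqrt{K\tau}$ and $\lceil T/\tau\rceil\sqrt{K\tau}\le(1+\tau/T)\Lambda$, so~\eqref{eq:general} gives~\eqref{eq:tuned}.
\end{proof}

\begin{remark}
The condition $\tau\le T$, which is equivalent to $V_T\ge\sqrt{K/T}$, is the standing convention of~\cite[Sec.~IV]{WS}. Some such condition is necessary. If $2\le K\le T$ and $V_T=o(\sqrt{K/T})$, then $\Lambda=o(\sqrt{KT})$, whereas stationary Bernoulli environments force every policy to have worst-case regret at least $\sqrt{KT}/20$~\cite{ACFS}.
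\end{remark}

\begin{remark}
In~\cite{WS}, overestimation is bounded by applying a fixed-time tail bound at the random times at which an arm is selected. The left end of the window then need not be a stopping time, so that step calls for a further argument. Lemma~\ref{lem:over} avoids the issue by bounding all windows of an epoch at once.
\end{remark}

\begin{remark}
For $\eta=1$ we have $C<15$, in place of the constant $49$ used for R-MOSS in~\cite{WS}. With a different $C$, the theorem holds for all $\eta>1/4$. To see this, choose $p\in(1/2,2\eta)$ and set $4\theta^2=2-p/\eta$ in Lemma~\ref{lem:under}. Then~\eqref{eq:cancel} becomes $L_y\ge(4\theta^2my^2/p)^p$, and the integral is still $\mc O(1/\sqrt m)$ because $2p>1$.
\end{remark}

\section{MOSS Policies for Heavy-tailed Nonstationary Stochastic MAB Problems}\label{sec:heavy}

Lemma~\ref{lem:path} holds for any index, so the robust policies require only new versions of Lemmas~\ref{lem:over} and~\ref{lem:under}.

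\subsection{Background on the Robust Index}

Fix $a>1$ and $\zeta>0$. Define
\begin{gather*}
\lambda_x:=\sqrt{\max(\ln(m/x),1)/x},\qquad h(n):=a^{\lfloor\log_an\rfloor+1},\\
\sat(x,B):=\sign(x)\min(|x|,B).
\end{gather*}
For $n=n_k(t)\ge1$, the Robust MOSS index~\cite{WSheavy,WS} is
\[
g_t^k=\frac1n\sum_{s\in\mc W_t}\indicator\{\varphi_s=k\}\sat\big(X_s,1/\lambda_{h(n)}\big)+(1+\zeta)\lambda_n .
\]
The sliding and resetting windows give SW-RMOSS and R-RMOSS. In~\cite{WS} it is assumed that $\psi(2\zeta/a)\ge2a/\zeta$, where $\psi(x)=(1+1/x)\ln(1+x)-1$. Since $\psi(x)\le x$, this implies $\zeta\ge a$, which is all we need.

We have $n<h(n)\le an$, the function $\lambda_x$ is decreasing, and
\begin{equation}\label{eq:lambda}
\sqrt x\le x\lambda_x\le\sqrt{\max(m,x)}\le\sqrt m+x/\sqrt m .
\end{equation}
Below, $h$ ranges over the grid $\{a,a^2,\dots\}$ that is built into the index. Summing two geometric series gives
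\begin{equation}\label{eq:grid}
\sum_h\min\big(\sqrt{h/m},\sqrt{m/h}\big)\le\Gamma:=\frac2{1-a^{-1/2}} .
\end{equation}

\subsection{Worst-Case Regret of SW-RMOSS and R-RMOSS}

We replace the Bennett inequality used in~\cite{WS} by a pointwise bound of the kind introduced by Catoni~\cite{Catoni}.

\begin{lemma}\label{lem:sat}
Let Assumption~\ref{ass:ht} hold. Fix an arm $k$, a grid point $h$ and a possibly infinite stopping time $\sigma$. Let $S_r$ be the sum of $\sat(X_s,1/\lambda_h)-\mu_s^k$ over the first $r$ selections of arm $k$ after $\sigma$, and let
\[
G:=\max_r\big(|S_r|-(r+h)\lambda_h-h/\sqrt m\big)^+,
\]
where $r$ ranges from $0$ to the number of such selections. Then
\[
\expt[G]\le2\sqrt h\,\min(h/m,m/h)\,\prob(\sigma<\infty).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_h$. We have $e^{\sat(u,1)}\le1+u+u^2$ for all real $u$. This is standard for $|u|\le1$, and the right side exceeds $3$ for $u>1$ and exceeds $1$ for $u<-1$. Hence a reward $X$ with mean $\mu$ satisfies
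\[
\expt\big[e^{\pm\lambda\sat(X,1/\lambda)}\big]\le1\pm\lambda\mu+\lambda^2\le e^{\pm\lambda\mu+\lambda^2}.
\]
Thus, from time $\sigma$ on, both processes $\exp(\pm\lambda S_r-r\lambda^2)$, with $r$ the current number of selections, are supermartingales started at $1$. By Fact~\ref{fact:ville}, for $x>0$,
\[
\prob(G>x)\le2e^{-\lambda x}\,e^{-h\lambda^2}e^{-h\lambda/\sqrt m}\,\prob(\sigma<\infty).
\]
Now integrate over $x$. By definition $e^{-h\lambda^2}\le\min(1,h/m)$. By~\eqref{eq:lambda}, $1/\lambda\le\sqrt h$ and $e^{-h\lambda/\sqrt m}\le e^{-\sqrt{h/m}}\le\min(1,m/h)$.
\end{proof}

\begin{theorem}\label{thm:heavy}
Under Assumption~\ref{ass:ht}, if $\zeta\ge a>1$, then SW-RMOSS and R-RMOSS satisfy the conclusions of Theorem~\ref{thm:main} with $b=2$ and a constant $C$ that depends only on $a$ and $\zeta$.
\end{theorem}

\begin{proof}
We bound the two error terms of Lemma~\ref{lem:path}.

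\smallskip\noindent\textbf{Step 1:} Fix $k$ and $t$ with $\mc W_t\neq\emptyset$. Let $G_h$ be the variable of Lemma~\ref{lem:sat} with $\sigma=\min\mc W_t-1$. If $n=n_k(t)\ge1$ and $h=h(n)$, then $g_t^k-M_t^k=S_n/n+(1+\zeta)\lambda_n$ and $(n+h)\lambda_h\le(1+\zeta)n\lambda_n$. Hence
\[
U_t^k\le\frac a{\sqrt m}+\sum_h\frac{aG_h}h .
\]
Lemma~\ref{lem:sat} and~\eqref{eq:grid} give $\expt[U_t^k]\le a(1+2\Gamma)/\sqrt m$.

\smallskip\noindent\textbf{Step 2:} Fix an epoch $\mc T_i$, and again let $N_k$ count the selections of arm $k$ in $\mc J_i$. For $j\ge0$, let $G_{k,h,j}$ be the variable of Lemma~\ref{lem:sat} with $\sigma$ the time just before the $(j\lfloor h\rfloor+1)$-th of these selections, and $\sigma=\infty$ if there is none. This is a stopping time because $\varphi_{t+1}$ is $\mc H_t$-measurable. For each $h$, the number of pairs $(k,j)$ with $\sigma<\infty$ is
\[
\sum_k\big\lceil N_k/\lfloor h\rfloor\big\rceil\le K+4\tau/h\le5K\max(1,m/h).
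\]
Lemma~\ref{lem:sat} and~\eqref{eq:grid} therefore give
\[
\sum_{k,h,j}\expt[G_{k,h,j}]\le10\,\Gamma\sqrt{K\tau}.
\]

Now let $t\in\mc T_i$, $n=n_k(t)\ge1$ and $h=h(n)$. The window contains $n\le\lfloor h\rfloor$ consecutive selections of arm $k$. So, for some $j$, the sum of $\sat(X_s,1/\lambda_h)-\mu_s^k$ over them equals $S_{r+n}-S_r$ with $r+n\le2h$, where $S$ is the process that defines $G_{k,h,j}$. By~\eqref{eq:lambda} and $n<h\le aN_k$,
\begin{align*}
H_t^k&\le2G_{k,h,j}+6h\lambda_h+2h/\sqrt m+(1+\zeta)n\lambda_n\\
&\le2G_{k,h,j}+(9+\zeta)\big(\sqrt m+aN_k/\sqrt m\big).
\end{align*}
Bounding $G_{k,h,j}$ by its sum over $h$ and $j$, we obtain
\[
\sum_k\expt\Big[\max_{t\in\mc T_i}H_t^k\Big]\le\big[20\Gamma+(9+\zeta)(1+2a)\big]\sqrt{K\tau}.
\]
The proof of Theorem~\ref{thm:main} now applies, with Steps~1 and~2 in place of Lemmas~\ref{lem:under} and~\ref{lem:over}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

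We derived the order optimality of SW-MOSS and R-MOSS from one deterministic inequality, one second-moment bound and one application of Markov's inequality. The argument covers every window that satisfies~\eqref{eq:window}, and its deterministic part carries over unchanged to heavy-tailed rewards. Discounting does not satisfy~\eqref{eq:window}, since old samples never leave the estimate. It would be interesting to know whether a similar argument gives a bound without logarithmic factors for a discounted MOSS index.

\end{document}
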